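# The exchange rate between low- and high-level preference feedback in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeler who can judge only $w$ steps at a time may still supervise a longer output, by comparing short pieces (low-level labels) and outlines (high-level labels). We determine how far the first kind of label can replace the second. The setting is a known finite MDP with additive rewards, returns in a range of width one, and Bradley–Terry comparisons. Two pieces can be compared when they share a start and a goal.

Let $D$ be the number of sub-tasks, and let $b$ count the directions of the return that low-level labels cannot identify. Suppose we have $N_l$ low-level labels, with $\epsilon^2N_l$ above a fixed polynomial in the size of the MDP. Up to universal constants and rounding of the ratio,
$$\big(b+D/\log(\epsilon^2N_l)\big)^2/\epsilon^2$$
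high-level labels suffice for regret $\epsilon$. For $w\ge2$ and $b\le D/8$, this many are necessary in the worst case.

In particular, low-level feedback can identify the optimal policy and still need exponentially many labels to find it. This can happen at horizon $2w+2$, and at no shorter horizon. We prove an analogous exchange rate for linear rewards with integer features, where the pieces need not share a goal.

## 1 Introduction

Scalable oversight asks how people can supervise outputs too large for them to assess [1, 2]. Yan and Lipton [3] formalized this problem in goal-conditioned hierarchical reinforcement learning (HRL). With numerical ratings, they showed that low-level feedback suffices and that errors in sub-tasks add up. With comparisons, they gave an example in which low-level feedback cannot identify the best policy, and an algorithm that also collects high-level feedback.

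High-level feedback is the harder kind to justify, since the labeler must value work that she does not read. This leads to our question: *how much high-level feedback is unavoidable, given a budget of low-level feedback?*

Overlapping local comparisons can be chained into global conclusions. One might therefore expect high-level labels to be needed only for what such chains cannot identify. We show that this is false, because chaining can multiply errors at every sub-task. We also show that only a limited number of directions can be badly affected. These two facts give matching bounds.

### 1.1 Preliminaries

We consider a finite MDP with layers $S_0=\{s_0\},S_1,\dots,S_H$ and known, possibly stochastic, dynamics $P$. Every state is reachable, and every non-final state has an action. The *width* is $\max_t|S_t|$.

A *transition* is a triple $(s,a,s')$ with $P(s'\mid s,a)>0$, and $n$ is the number of transitions. A *segment* is a path of transitions, and a *trajectory* is a segment of length $H$. We fix a reference trajectory $\tau_0$.

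The unknown reward $r$ assigns a real number to each transition and adds along segments. It is *admissible* if $|r(\tau)-r(\tau')|\le1$ for all trajectories $\tau,\tau'$. Logarithms are to base two.

**Accompanying Example:** A reviewer can compare two short blocks of code that take the same program state to the same result. She cannot read the whole program. She can be asked to compare two designs, but must then imagine how each would be implemented.

#### 1.1.1 Bounded Feedback

Every query has a *gap* $z$, the difference in value between its two sides. Its label is a fresh Bernoulli variable with mean $\sigma(z)=1/(1+e^{-z})$ [4]. The learner may submit any feasible segments, and pays only for labels.

**Low-level queries:** A low-level query is a pair of segments $p,q$ of length at most $w$, with the same first state and the same last state. Its gap is $r(p)-r(q)$. Queries may begin at any time, so they can overlap. The span $w$ is called $H_l$ in [3].

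**High-level queries:** Except in Section 4.2, let $H=H_hw$. States in layers $0,w,2w,\dots$ are *checkpoints*, and these layers divide time into *blocks*. A *sub-task* is a pair $(s,g)$ of checkpoints joined by a segment of length $w$. There are $D$ sub-tasks. The *outline* $o(\tau)\in\{0,1\}^D$ records the sub-tasks that $\tau$ performs.

A high-level query compares two outlines. We adapt the two labelers of [3]:

- Under *current feedback*, each sub-task is valued by a segment that the learner supplies. This amounts to comparing two full trajectories.
- Under *idealized feedback*, each sub-task is valued by its best segment.

For admissible rewards, all these gaps lie in $[-1,1]$.

**Definition 1 (Blind dimension).** A reward $z$ is *invisible* if all its low-level gaps vanish. The *blind dimension* $b$ is the dimension of the space of functions $\tau\mapsto z(\tau)-z(\tau_0)$ with $z$ invisible.

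Thus $b=0$ exactly when unlimited low-level feedback determines every difference of returns.

#### 1.1.2 Learning Task

A learner adaptively requests at most $N_l$ low-level and $N_h$ high-level labels. It returns a possibly history-dependent policy $\hat\pi$. It is *$\epsilon$-accurate* if $\mathbb E[V^*-V^{\hat\pi}]\le\epsilon$ for every admissible reward, where $V^*$ is the optimal value over all policies. Throughout,
$$0<\epsilon\le 1/20,\qquad L=\log(\epsilon^2N_l).$$

### 1.2 Takeaways

- **The exchange rate is logarithmic.** Once $\epsilon^2N_l\ge(4n)^{24}$, it suffices to take $N_h=600(b+\lfloor5D/L\rfloor)^2/\epsilon^2$ (Theorem 1). For $w\ge2$ and $b\le D/8$, only the constants $600$ and $5$ can be improved in the worst case (Theorem 2).
- **Errors can multiply.** There are MDPs of width at most 14 where comparisons of length two identify all return differences, yet learning without high-level labels takes $\Omega(4^{H/w}/\epsilon^2)$ labels (Corollary 1).
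- **The difficulty starts just above twice the span.** If $b=0$ and $H\le2w+1$, polynomially many low-level labels suffice. For every $w\ge2$, this fails at $H=2w+2$ (Theorem 3).

## 2 Related Works

**HRL from preferences:** The closest work is [3], which builds on the experimental design method of [5]. Its current-feedback rate is $O(N_l^{-1/2}+N_h^{-1/2})$. The high-level term carries the full feature dimension, however large $N_l$ is. That work also shows that low-level feedback suffices when every high-level feature difference is itself a low-level one, and its lower bound rests on non-identifiability. Our bounds describe the tradeoff between these two extremes.

**Identifiability:** Knox et al. [6] show that segment preferences can fail to identify an optimal policy. Lang and Forré [7] characterize by linear algebra the ambiguity left by exact feedback from a limited evaluator. Our $b$ is an ambiguity of this kind. The term $D/L$ appears only when feedback has finite precision.

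**Segment feedback:** Du et al. [8] and Liu et al. [9] study ratings of single segments. Their exponential factors come from saturation of the logistic link, and shrink as segments get shorter. Ours occur with bounded gaps, and grow as segments get shorter. Assmus et al. [10] study segment comparisons by a labeler who approximately knows continuation values.

**Tools:** Transductive linear bandits [11] express instance complexity as a design problem. Our contribution is to determine the worst case that bounded comparisons can produce.

Several ideas are borrowed. Viewing local and global consistency of comparisons as a question of homology is due to [12]. Exponentially small spectral gaps of simplicial complexes appear in [13]. Lemma 3 is the determinant argument from Lück's approximation theorem [14]. Lemma 4 uses volumetric spanners [15, 16], and Lemma 5 uses Assouad's method [17].

## 3 Learning from Low- and High-level Feedback

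Proofs for this section are in Appendix A.

### 3.1 What low-level feedback determines

Although there may be exponentially many low-level queries, all their gaps can be estimated together.

**Lemma 1 (Low-level estimation).** *With $N_l\ge n^2$ labels, all low-level gaps can be estimated with a maximum error $\eta$ satisfying $\mathbb E\eta\le10n^3/\sqrt{N_l}$.*

For each sub-task, fix a segment $p_{sg}$ that performs it. Define $x(r)\in\mathbb R^D$ by $x(r)_{sg}=r(p_{sg})$. Every other way of performing the sub-task can be compared directly with $p_{sg}$, so it remains to learn about $x(r)$.

**Lemma 2 (Four-term relations).** *There is a set $\Omega\subset\mathbb Z^D$ of vectors of Euclidean norm $2$ such that:*

1. *For each $\omega\in\Omega$, $\langle\omega,x(r)\rangle$ is a fixed signed sum of at most five low-level gaps.*
2. *For each $x\perp\Omega$, some invisible reward $z$ satisfies $z(\tau)=\langle o(\tau),x\rangle$ for all $\tau$.*

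This linear system can be very badly conditioned. However, its coefficients are small integers, which limits the number of bad directions.

**Lemma 3 (Few weak directions).** *Let $A$ be an integer matrix with $q$ linearly independent rows of norm at most $R$, and let $\Lambda>1$. There are a linear map $B$ and a subspace $U$ with*
$$\dim U\le \frac{q\log(1+R^2)}{2\log\Lambda}$$
*such that, for all $x$ and $y$, the vector $x-By$ lies within distance $\Lambda\|y-Ax\|$ of $U+\ker A$.*

Combining the last two lemmas gives our structural result. Local accuracy implies global accuracy, up to a correction from a small space that is known in advance.

**Proposition 1 (Local to global).** *For every $\Lambda>1$ there is a space $\Psi$ of functions of the outline, vanishing at $\tau_0$ and independent of $r$, with*
$$\dim\Psi\le\min\Big\{D,\ b+\Big\lfloor \frac{D\log5}{2\log\Lambda}\Big\rfloor\Big\}$$
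*and the following property. From any estimates of the low-level gaps with maximum error $\eta$, one can compute a score $F$ such that*
$$\max_\tau|r(\tau)-F(\tau)-\psi^*(\tau)-c|\le6n^2\Lambda\eta$$
*for some $\psi^*\in\Psi$ and $c\in\mathbb R$.*

The proposition is deterministic, so $\eta$ may include labeler bias as well as sampling noise.

### 3.2 Analysis of the algorithm

High-level labels are spent only on $\Psi$. Let $m=\dim\Psi$, and let $\psi(\tau)\in\mathbb R^m$ list the values at $\tau$ of a basis of $\Psi$.

> **Algorithm 1** (Estimate locally, then correct)
>
> 1. Estimate the low-level gaps as in Lemma 1.
> 2. Compute $F$ and $\Psi$ from Proposition 1, with $\Lambda=2^{L/4}$.
> 3. Choose $\tau_1,\dots,\tau_{2m}$, repeats allowed, maximizing the determinant of $G=\sum_i\psi(\tau_i)\psi(\tau_i)^\top$.
> 4. For each $i$, request $\lceil288m/\epsilon^2\rceil$ high-level comparisons of $\tau_i$ with $\tau_0$. Let $y_i$ be the estimated gap minus $F(\tau_i)-F(\tau_0)$. Under idealized feedback, replace these two values of $F$ by the maxima of $F$ over the respective outlines.
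> 5. Return a policy maximizing the expectation of $\hat R(\tau)=F(\tau)+\sum_i y_i\,\psi(\tau_i)^\top G^{-1}\psi(\tau)$.
>
> If $m=0$, omit steps 3 and 4 and take $\hat R=F$.

**Lemma 4 (High-level correction).** *Let $\Psi$ be any $m$-dimensional space of functions on trajectories that vanish at $\tau_0$. Suppose $\max_\tau|r-F-\psi^*-c|\le\Delta$ for some $\psi^*\in\Psi$ and $c\in\mathbb R$. Under current feedback, steps 3–5 use at most $600m^2/\epsilon^2$ labels and have expected regret at most*
$$\epsilon/2+8\max(1,\sqrt m)\,\Delta.$$
*The same holds under idealized feedback if the functions in $\Psi$ depend only on the outline.*

**Theorem 1 (Exchange rate: upper bound).** *In every MDP with $\epsilon^2N_l\ge(4n)^{24}$, under either type of high-level feedback, Algorithm 1 is $\epsilon$-accurate and uses*
$$N_h\le\frac{600}{\epsilon^2}\Big(b+\Big\lfloor\frac{5D}{L}\Big\rfloor\Big)^2.$$

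## 4 Limits of Low-level Feedback

Proofs for this section are in Appendix B.

### 4.1 A matching lower bound

Our hard MDPs are deterministic. They consist of gadgets in series: the single exit state of each gadget is the entry state of the next.

**Lemma 5 (Testing).** *Suppose there are $M\ge1$ gadgets, and that gadget $j$ supports a reward $z_j$ such that:*

- *up to an additive constant, $z_j(\tau)$ equals a function $y_j(\tau)\in[-1,1]$ with $\max y_j\ge\frac12$ and $\min y_j\le-\frac12$;*
- *every low-level gap of $z_j$ has absolute value at most $2\gamma$.*

*Then every $\epsilon$-accurate learner has $N_h+\gamma^2N_l>M^2/(400\epsilon^2)$.*

**The checksum gadget:** Fix $w\ge2$ and $T\ge1$. The gadget lasts $T+1$ blocks. Its state consists of the time, a checksum $s\in\mathbb Z_7$ that starts at $0$, and a flag recording whether the agent has acted in the current block.

The agent must act exactly once per block, at a step of its choice, and waits at the other steps. In block $t\le T$, acting means choosing a digit $a_t\in\{-1,0,1\}$ and updating
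$$s\leftarrow2s+a_t\pmod 7.$$
In block $T+1$, acting resets $s$ to $0$. Let $z$ pay $2^{-t}a_t$ when digit $a_t$ is chosen, and nothing otherwise.

**Lemma 6 (Identifiable but nearly invisible).** *In the checksum gadget:*

1. *If a reward has zero gap on all low-level queries of length two, it gives every route the same return.*
2. *Every low-level gap of $z$ has absolute value at most $2^{1-T}$, while its returns range from $-(1-2^{-T})$ to $1-2^{-T}$.*

Intuitively, the labeler can verify that a digit is worth twice the next one. Only the last digit can be valued directly, and any error in that value doubles with each block on the way back.

**Theorem 2 (Exchange rate: lower bound).** *Let $w\ge2$, $b\ge0$ and $D\ge\max(1,8b)$ be integers, and let $L\ge14$. There is a deterministic MDP with width at most $14$, at most $4$ actions per state, at most $D$ sub-tasks and blind dimension $b$, in which every $\epsilon$-accurate learner has*
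$$N_h\ge\frac1{800\epsilon^2}\Big(b+\Big\lfloor\frac{D}{42L}\Big\rfloor\Big)^2.$$
*This holds under either type of high-level feedback.*

The hard MDP depends on $L$ and has $n\le35wD$. Hence Theorems 1 and 2 both apply to it once $\epsilon^2N_l\ge(140wD)^{24}$.

**Corollary 1 (Learning without high-level labels).**

1. *If $b=0$ and $\epsilon^2N_l>\max\{32^D,(4n)^{24}\}$, there is an $\epsilon$-accurate learner with $N_h=0$.*
2. *For all $w,H_h\ge2$, there is an MDP of width at most $14$ with $b=0$ in which every $\epsilon$-accurate learner with $N_h=0$ needs $N_l>4^{H_h-1}/(400\epsilon^2)$.*

**Comparison with cardinal feedback:** At width at most 14 we have $D\le196H_h$. So, apart from the polynomial term, the worst-case cost of an identifiable problem is $2^{\Theta(H/w)}/\epsilon^2$. The additive accumulation that [3] establishes for ratings does not extend to goal-conditioned comparisons.

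### 4.2 The horizon at which errors start to multiply

In wide MDPs, the exponential cost does not require many blocks. In this subsection $N_h=0$, and $H$ need not be a multiple of $w$. Let $f_0=0$, $f_1=1$, $f_2=1,\dots$ be the Fibonacci numbers.

**Theorem 3 (Sharp horizon threshold).**

1. *If $H\le2w+1$ and $b=0$, there is an $\epsilon$-accurate learner with $N_l=\lceil3600n^8/\epsilon^2\rceil$.*
2. *For all $w\ge2$, $H\ge2w+2$ and $k\ge1$, there is a deterministic MDP with $b=0$ and $n=O(kw+H)$ in which every $\epsilon$-accurate learner needs $N_l>f_{k+2}^2/(400\epsilon^2)$.*

### 4.3 Parametric rewards and unfinished work

The labeler in [3] has a linear reward, and can also compare attempts that miss the goal. We now treat such a labeler, with integer features (for example, counts) and without the goal bonus used there.

Let $r(e)=\langle\phi(e),\theta\rangle$ for known features $\phi(e)\in\mathbb Z^d$ with $\|\phi(e)\|\le\rho$, where $\rho\ge2$ is an integer. A low-level query is now any pair of segments of equal length at most $w$ from a common state. Their endpoints may differ. Admissibility also requires these gaps to lie in $[-1,1]$. We define $b$ using these queries and linear rewards, and use current feedback at the high level.

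**Theorem 4 (Exchange rate for integer features).** *In this model:*

1. *If $\epsilon^2N_l\ge(200d^2H\rho)^4$, there is an $\epsilon$-accurate learner with*
$$N_h\le\frac{600}{\epsilon^2}\Big(b+\Big\lfloor\frac{10d\log\rho}{L}\Big\rfloor\Big)^2.$$
2. *If $b\le d/2$ and $L\ge\max(10,\log\rho)$, there is a deterministic instance with horizon $O(dw)$ and blind dimension $b$ in which every $\epsilon$-accurate learner has*
$$N_h\ge\frac1{800\epsilon^2}\Big(b+\Big\lfloor\frac{d\log\rho}{6L}\Big\rfloor\Big)^2.$$
3. *If every feature is a standard basis vector, part 1 holds with $N_h\le600b^2/\epsilon^2$.*

Part 3 identifies a remedy in the tabular case. If the labeler can compare unfinished work by its return so far, errors grow only polynomially. Part 2 shows that this remedy fails for general integer features.

## 5 Discussion

High-level feedback has two jobs. It resolves the $b$ directions that local comparisons cannot see, and up to about $D/\log(\epsilon^2N_l)$ further directions that they see too faintly. An analysis of identifiability alone misses the second job, which can account for the entire cost.

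**Limitations & Future Work:** We assume additive rewards, known dynamics and a known link. The bounds count labels, and we do not claim that Algorithm 1 runs in polynomial time. The polynomial conditions on $N_l$ are not optimized. The lower bounds are worst-case: a particular MDP may have far fewer weak directions. Since these directions can be computed before any label is requested, it would be useful to measure them in realistic task decompositions.

## A Proofs for Section 3

We write $\mathbf 1_i$ for a standard basis vector.

To estimate a gap in $[-1,1]$ from $t$ labels, clip their mean to $[\sigma(-1),\sigma(1)]$ and apply $\sigma^{-1}$. The mean has variance at most $1/(4t)$, and $\sigma^{-1}$ is $6$-Lipschitz on this interval. The mean squared error is therefore at most $9/t$.

### A.1 Proof of Lemma 1

Whenever $v$ is reachable from $u$ in at most $w$ steps, fix a segment $p_{uv}$ from $u$ to $v$, with $p_{uu}$ empty. Call a low-level query *elementary* if it has the form $(p_{uv}e,\,p_{uv'})$, where $e$ is a transition from $v$ to $v'$. Such a query is determined by $(u,e)$, so there are at most $n^2$ of them.

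Ask each one $\lfloor N_l/n^2\rfloor\ge N_l/(2n^2)$ times. The mean squared errors sum to at most $18n^4/N_l$. So the largest error has expectation at most $5n^2/\sqrt{N_l}$.

For a segment $p$ from $u$ to $v$ of length at most $w$, the difference $r(p)-r(p_{uv})$ telescopes into one elementary gap per transition of $p$. Every low-level gap is thus a signed sum of at most $2n$ elementary gaps. ∎

### A.2 Proof of Lemma 2

For a state $u$ in a given block, including its boundary layers, let $I(u)$ be the set of starting checkpoints that reach $u$. Let $O(u)$ be the set of ending checkpoints reachable from $u$. Both sets are nonempty. The set $\Omega$ contains two kinds of vectors.

**Crossing relations.** For distinct $s,s'\in I(u)$ and distinct $g,g'\in O(u)$, include
$$\mathbf 1_{sg}+\mathbf 1_{s'g'}-\mathbf 1_{sg'}-\mathbf 1_{s'g}.$$
Fix segments from $s$ and $s'$ to $u$, and from $u$ to $g$ and $g'$. The returns of their four concatenations cancel in this signed sum. Each concatenation differs from its reference segment by one low-level gap. This gives part 1 with four gaps.

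**Straddling relations.** A low-level query has at most one checkpoint layer strictly inside it. Suppose its sides cross such a layer at $c\ne c'$. Extend both sides by a common prefix from a checkpoint $s$ in the preceding checkpoint layer, and by a common suffix to a checkpoint $g$ in the following one. Include
$$\mathbf 1_{sc}+\mathbf 1_{cg}-\mathbf 1_{sc'}-\mathbf 1_{c'g}.$$
The original query, together with four comparisons with reference segments, gives part 1.

For part 2, let $x\perp\Omega$ and fix a block. By the crossing relations, for each $u$ we can write
$$x_{sg}=\alpha_u(s)+\beta_u(g)\qquad\text{on }I(u)\times O(u).$$
Choose $\alpha_u=0$ if $u$ is a starting checkpoint, and $\beta_u=0$ if it is an ending checkpoint.

For a transition $e$ from $u$ to $v$, we have $I(u)\subseteq I(v)$ and $O(v)\subseteq O(u)$. Hence
$$\alpha_v(s)-\alpha_u(s)=\beta_u(g)-\beta_v(g)\qquad\text{for all }s\in I(u),\ g\in O(v).$$
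Both sides therefore equal a constant, which we call $z(e)$. By telescoping, every segment that performs $(s,g)$ has $z$-return $x_{sg}$. Doing this in every block gives $z(\tau)=\langle o(\tau),x\rangle$.

It remains to check that $z$ is invisible. A query within one block extends to two segments for the same sub-task, so its gap is zero. A query across a checkpoint layer extends as above. Its gap is zero directly if $c=c'$, and by the straddling relation otherwise. ∎

### A.3 Proof of Lemma 3

Let $\lambda_1,\dots,\lambda_q$ be the singular values of $A$, and suppose $k$ of them are below $1/\Lambda$. The determinant of $AA^\top$ is a positive integer, and $\sum_i\lambda_i^2\le qR^2$. By the AM–GM inequality,
$$1\le\prod_i\lambda_i^2\le\Lambda^{-2k}\prod_i(1+\lambda_i^2)\le\Lambda^{-2k}(1+R^2)^q.$$
This gives the stated bound on $k$.

Let $U$ be spanned by the corresponding $k$ right singular vectors. Let $B$ be the pseudoinverse that inverts only the other singular values. Then $\|B\|\le\Lambda$, and $I-BA$ is the orthogonal projection onto $U+\ker A$. Finally,
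$$x-By=(I-BA)x-B(y-Ax).\qquad∎$$

### A.4 Proof of Proposition 1

Let the rows of $A$ be a maximal independent subset of $\Omega$. Apply Lemma 3 with $R=2$ and $q\le D$, and put
$$\Psi=\{\tau\mapsto\langle o(\tau)-o(\tau_0),v\rangle:\ v\in U+\ker A\}.$$
Clearly $\dim\Psi\le D$. By Lemma 2(2), $\ker A$ contributes at most $b$ dimensions, so $\dim\Psi\le b+\dim U$.

By Lemma 2(1), the estimated gaps give a vector $y$ with $\|y-Ax(r)\|\le5\eta\sqrt D$. Now $r(\tau)$ equals $\langle o(\tau),x(r)\rangle$ plus the $H_h$ gaps between the pieces of $\tau$ and their reference segments. Define $F(\tau)$ as $\langle o(\tau),By\rangle$ plus the estimates of these gaps.

We have $\|o(\tau)\|=\sqrt{H_h}$, $H_h\le n$ and $D\le n^2$. So Lemma 3 provides a single $v\in U+\ker A$ such that, for all $\tau$,
$$|r(\tau)-F(\tau)-\langle o(\tau),v\rangle|\le H_h\eta+5\Lambda\eta\sqrt{H_hD}\le6n^2\Lambda\eta.$$
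Take $c=\langle o(\tau_0),v\rangle$. ∎

### A.5 Proof of Lemma 4

If $m=0$, the regret is at most $2\Delta$. Otherwise the vectors $\psi(\tau)$ span $\mathbb R^m$, so $G$ is invertible.

Fix $\tau$ and let $G'=G+\psi(\tau)\psi(\tau)^\top$. The numbers $v^\top G'^{-1}v$, taken over the $2m+1$ vectors forming $G'$, sum to $m$. One of them is therefore at most $1/2$, and deleting that vector leaves determinant at least $\frac12\det G'$. By maximality,
$$\det G\ge\tfrac12\det G'=\tfrac12\det G\,\big(1+\psi(\tau)^\top G^{-1}\psi(\tau)\big).$$
So the coefficients $\kappa_i=\psi(\tau_i)^\top G^{-1}\psi(\tau)$ satisfy
$$\sum_i\kappa_i^2=\psi(\tau)^\top G^{-1}\psi(\tau)\le1,\qquad\sum_i\kappa_i\psi^*(\tau_i)=\psi^*(\tau).$$

Let $\xi_i$ be the estimation error of the $i$th high-level gap. Under current feedback,
$$|y_i-\psi^*(\tau_i)-\xi_i|\le2\Delta.$$
Under idealized feedback, the value of an outline is the maximum of $r$ over trajectories with that outline. Since $\psi^*$ is constant on those trajectories, the same inequality holds.

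By Cauchy–Schwarz,
$$\max_\tau|\hat R(\tau)+c-r(\tau)|\le\|\xi\|+(1+2\sqrt{2m})\Delta.$$
The regret is at most twice this quantity. With $t=\lceil288m/\epsilon^2\rceil$, we have $\mathbb E\|\xi\|\le\sqrt{18m/t}\le\epsilon/4$. The number of labels is $2mt\le600m^2/\epsilon^2$. ∎

### A.6 Proof of Theorem 1

With $\Lambda=2^{L/4}$, Proposition 1 gives $m\le b+\lfloor5D/L\rfloor$ and $m\le D\le n^2$. By Lemmas 1 and 4, the expected regret is at most
$$\frac\epsilon2+8n\cdot6n^2\Lambda\cdot\frac{10n^3}{\sqrt{N_l}}=\frac\epsilon2+480n^6\,2^{-L/4}\epsilon\le\epsilon.$$
The last step uses $2^{L/4}\ge4096n^6$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 5

Put $\alpha=10\epsilon/M$ and $r_v=\alpha\sum_jv_jz_j$ for $v\in\{\pm1\}^M$. Returns differ by at most $2M\alpha\le1$, so these rewards are admissible.

Flipping $v_j$ changes a high-level gap of either type by at most $4\alpha$. It changes a low-level gap by at most $4\alpha\gamma$. Since $\sigma'\le1/4$, the KL divergence between labels with gaps $z$ and $z'$ is at most $(z-z')^2/8$. By the chain rule, the divergence between the two adaptive transcripts is at most
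$$2\alpha^2(N_h+\gamma^2N_l).$$
If the conclusion fails, this is at most $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$.

Guess $v_j=+1$ exactly when the expectation of $y_j$ under $\hat\pi$ is positive. For uniform $v$, this guess is wrong with probability at least $1/4$. Routes through different gadgets can be chosen independently, so the regret equals
$$\alpha\sum_j\Big(\max_\tau v_jy_j(\tau)-\mathbb E_{\hat\pi}[v_jy_j]\Big).$$
Each summand is nonnegative, and is at least $1/2$ when the guess is wrong. The average regret is thus at least $M\alpha/8>\epsilon$, a contradiction. ∎

### B.2 Proof of Lemma 6

**Part 1.** We connect any two routes by replacing length-two segments while keeping their endpoints.

An adjacent wait and action in the same block can be exchanged. So routes with the same digits are connected, and the actions of any two consecutive blocks can be made adjacent. This allows two further replacements:

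- Consecutive digits $(a,1)$ can become $(a+1,-1)$, for $a\in\{-1,0\}$.
- The digit $a_T$ can be changed freely, because the reset follows it.

We show by downward induction on $t$ that digit strings agreeing before position $t$ are connected. The second replacement handles $t=T$. For $t<T$, fix the first $t-1$ digits. By induction, the strings with a given value of $a_t$ are connected. The first replacement links the three values.

**Part 2.** The state determines how many times the agent has acted. So the two sides of a query act in the same blocks, of which there are at most two.

- If they choose one digit and do not reset, equal checksums force equal digits.
- If they choose two digits, then $2(a_t-a_t')+(a_{t+1}-a_{t+1}')$ is a multiple of $7$ of absolute value at most $6$. It is therefore zero. The gap is $2^{-t-1}$ times this number.
- If they reset, only $a_T$ can differ, so the gap has absolute value at most $2^{1-T}$.

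The extreme returns come from taking all digits equal to $1$, or all equal to $-1$. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

A *corridor gadget* consists of two internally disjoint paths of length $2w$ with common endpoints. It has four sub-tasks. Every low-level query inside it has identical sides. Give its paths returns $+1$ and $-1$.

Let $T=\lceil L/2\rceil+5$, so that $T+1\le L$. Put $b$ corridor gadgets and $k=\lfloor D/(42L)\rfloor$ checksum gadgets in series. If $b+k=0$ the bound is trivial, and a single path of length $w$ serves.

Each checksum block has at most $21$ sub-tasks, so there are at most $4b+21Lk\le D$ in total. Each layer has at most $14$ states and $35$ outgoing transitions.

Any query splits at the junction states into queries within gadgets. By Lemma 6(1), an invisible reward has constant return across each checksum gadget. The $b$ corridor differences are unconstrained. The blind dimension is therefore exactly $b$.

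Apply Lemma 5 with $M=b+k$ and $\gamma=2^{-T}$. Since $\gamma^2N_l\le2^{-10}/\epsilon^2$,
$$N_h>\frac{M^2}{400\epsilon^2}-\frac1{1024\epsilon^2}\ge\frac{M^2}{800\epsilon^2}.$$
This proves Theorem 2.

Corollary 1(1) is Theorem 1 with $L>5D$. Corollary 1(2) is Lemma 5 for one checksum gadget with $T=H_h-1$. ∎

### B.4 Proof of Theorem 3

**Part 1.** There is only one final state. Otherwise, the indicator of entering a given final state would be an invisible reward with nonconstant return.

Call the transition at step $\min(w+1,H)$ the *middle* of a trajectory. The parts before and after it have length at most $w$. So the returns of two trajectories with the same middle differ by a sum of two low-level gaps.

Join two middles if they occur on opposite sides of a low-level query. The indicator of a component of this graph is an invisible reward. Since $b=0$, the graph is connected.

Following a simple path in it expresses any $r(\tau)-r(\tau_0)$ as a signed sum of at most $3n$ gaps: two per vertex and one per edge. By Lemma 1, planning with the estimated sums has expected regret at most $6n\,\mathbb E\eta\le60n^4/\sqrt{N_l}\le\epsilon$.

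**Part 2.** First take $w=2$ and $H=6$. For $1\le i\le k$, define
$$J(i,0,0)=0,\quad J(i,1,0)=i,\quad J(i,0,1)=i+1,\quad J(i,1,1)=i+2.$$
These four indices are distinct, and $f_{J(i,u,v)}=uf_i+vf_{i+1}$. The layers are as follows.

- Layer 3 has states $h_1,\dots,h_k$ and $c_0,\dots,c_{k+2}$.
- Layer 2 has states $\ell_{iuv}$ for $u,v\in\{0,1\}$, each leading to $h_i$ and $c_{J(i,u,v)}$. It also has a state $\ell_*$ leading to $c_0,c_1,c_2$.
- Layer 4 has states $\ell'_{iuv}$, each entered from $h_i$ and $c_{J(i,u,v)}$. It also has a state $\ell'_*$ entered from $c_0,c_1,c_2$.
- Layer 1 has, for each $(i,u)$, a state leading to $\ell_{iu0}$ and $\ell_{iu1}$. For each $j$, it also has a state leading to all predecessors of $c_j$.
- Layer 5 has, for each $(i,v)$, a state entered from $\ell'_{i0v}$ and $\ell'_{i1v}$. For each $j$, it also has a state entered from all successors of $c_j$.
- Layers 0 and 6 are single states, joined to all of layers 1 and 5 respectively.

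There are $O(k)$ transitions. Call a pair of distinct two-step paths with common endpoints a *diamond*.

*The blind dimension is zero.* Take any invisible reward. By the diamonds in layers 0–2 and 4–6, the return of a trajectory through $(\ell,x,\ell')$ in layers 2–4 has the form $\mathrm{in}(\ell,x)+\mathrm{out}(x,\ell')$. The two terms are the returns before and after $x$.

By the diamonds in layers 1–3, $\mathrm{in}(\ell,c_j)$ does not depend on $\ell$, and $\mathrm{in}(\ell_{iuv},h_i)$ does not depend on $v$. Symmetrically, $\mathrm{out}(c_j,\ell')$ does not depend on $\ell'$, and $\mathrm{out}(h_i,\ell'_{iuv})$ does not depend on $u$.

So all trajectories through $c_j$ share a return $Y_j$. Those through $h_i$ have returns of the form $\mathrm{in}_i(u)+\mathrm{out}_i(v)$. The diamonds in layers 2–4 give
$$\mathrm{in}_i(u)+\mathrm{out}_i(v)=Y_{J(i,u,v)},\qquad Y_0=Y_1=Y_2.$$
The first identity implies $Y_{i+2}+Y_0=Y_i+Y_{i+1}$. Hence all the $Y_j$ are equal, and so are all returns.

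*A nearly invisible reward.* Let $z$ pay $uf_i$ on $\ell_{iuv}\to h_i$, pay $vf_{i+1}$ on $h_i\to\ell'_{iuv}$, and pay $f_j$ on each transition into $c_j$. It pays nothing elsewhere. Its returns range from $0$ to $f_{k+2}$. We check every diamond.

- In layers 0–2 and 4–6, all rewards vanish.
- In layers 1–3, both sides of a diamond ending at $c_j$ earn $f_j$. At most one predecessor of any $c_j$ leads to $h_i$. So a diamond ending at $h_i$ starts at a state $(i,u)$, and both sides earn $uf_i$.
- In layers 3–5, both sides of a diamond starting at $c_j$ earn zero. A diamond starting at $h_i$ likewise ends at a state $(i,v)$, and both sides earn $vf_{i+1}$.
- In layers 2–4, the two ends of a diamond have the same subscript. The gap is zero for subscript $iuv$, and has absolute value at most $1$ for subscript $*$.

*General $w$ and $H$.* Replace each transition in steps 2 and 5 by its own path of length $w-1$. Append a forced path to reach horizon $H$. The six original steps now last
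$$1,\quad w-1,\quad 1,\quad 1,\quad w-1,\quad 1.$$
Any two consecutive steps last at most $w$, and any three last $w+1$.

Every diamond is thus still a query, so $b=0$. Paths can separate and rejoin only at original states. So every query consists of common pieces and diamonds, with at most one diamond in the original layers 2–4. All gaps of $z$ therefore have absolute value at most $1$.

Apply Lemma 5 to $2z/f_{k+2}$, with $M=1$, $\gamma=1/f_{k+2}$ and $N_h=0$. ∎

### B.5 Proof of Theorem 4

**Part 1.** Let $\Omega$ consist of the vectors $\phi(e)-\phi(e')$, where $e$ and $e'$ are the last transitions on the two sides of a low-level query. Deleting these transitions leaves another query, possibly empty. So each $\langle\omega,\theta\rangle$ is a difference of two gaps, and each gap is a sum of such inner products.

Let the rows of $A$ be a maximal independent subset of $\Omega$. Then $\ker A$ is exactly the space of invisible parameters.

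Ask each of the at most $2d$ queries behind these rows $\lfloor N_l/(2d)\rfloor\ge N_l/(4d)$ times. Each coordinate of $A\theta$ is then estimated with mean squared error at most $144d/N_l$. This gives a vector $y$ with $\mathbb E\|y-A\theta\|\le12d/\sqrt{N_l}$.

Apply Lemma 3 with $R=2\rho$ and $\Lambda=2^{L/4}$. Since $1+4\rho^2\le\rho^5$, we have $\dim U\le10d\log\rho/L$. Write $\phi(\tau)$ for the sum of the features along $\tau$, and set
$$F(\tau)=\langle\phi(\tau),By\rangle,\qquad\Psi=\{\tau\mapsto\langle\phi(\tau)-\phi(\tau_0),v\rangle:\ v\in U+\ker A\}.$$
Lemma 4 applies with $m\le\min(d,\,b+\dim U)$ and $\Delta=H\rho\Lambda\|y-A\theta\|$. The expected regret is at most
$$\epsilon/2+96d^{3/2}H\rho\,2^{-L/4}\epsilon\le\epsilon.$$

**Part 2.** Each gadget uses its own coordinates, and unspecified features are zero.

A *fork* on coordinate $i$ consists of two internally disjoint paths of length $w+1$ with common endpoints. Their last transitions have features $\mathbf 1_i$ and $-\mathbf 1_i$. A query containing this last step starts after the paths separate. So the fork contributes nothing to any low-level gap.

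A *chain* has $T$ steps followed by a fork on coordinate $T$. At each of these steps, two actions lead to the same next state. Their features are $\mathbf 1_1$ and $0$ at step 1, and $\mathbf 1_i$ and $\rho\mathbf 1_{i-1}$ at step $i\ge2$. Queries of length one force every invisible parameter to vanish on a chain.

On a chain, take the parameter $\theta_i=\rho^{i-T}/2$. The two actions then have equal rewards at each step $i\ge2$. Up to a constant, the return is $\pm\frac12$ plus either $0$ or $\theta_1$. Every low-level gap has absolute value at most $\theta_1$. On a bare fork, take parameter $1$.

Let
$$T=1+\Big\lceil\frac{L+10}{2\log\rho}\Big\rceil\le\frac{3L}{\log\rho}.$$
Place $b$ bare forks and $\lfloor d\log\rho/(6L)\rfloor$ chains in series, and pad the horizon to a positive multiple of $w$. This uses at most $d$ coordinates, has horizon $O(dw)$, and has blind dimension $b$.

If there are no gadgets, the bound is trivial. Otherwise the proof of Lemma 5 applies with $\gamma=\rho^{1-T}$. Its rewards are linear, and they are admissible because their low-level gaps are at most $M\alpha\le1$ in absolute value. Since $\gamma^2N_l\le2^{-10}/\epsilon^2$, we conclude as in B.3.

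**Part 3.** The rows of $A$ now have the form $\mathbf 1_i-\mathbf 1_j$. Being independent, they are the edges of a forest on the $d$ coordinates.

If $v=A^\top u$, each entry of $u$ is, up to sign, the sum of $v$ over one side of the corresponding edge in its tree. Hence $\|u\|\le d\|v\|$. Every singular value of $A$ is therefore at least $1/d\ge1/\Lambda$, and $U=\{0\}$. ∎
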